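# Safe Subgame Resolving with Welfare Guarantees for Extensive Form Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgame resolving lets a mediator refine a blueprint correlation plan during play. Ling and Fang (2022) proved that this can be done *safely* for the Extensive Form Correlated Equilibrium (EFCE) in two-player games without chance. Their theorem promises no improvement over the blueprint, and their resolver holds an entire subgame in memory. In this paper, we (i) give a safe resolver that still solves only one subgame, with a welfare guarantee that is optimal up to a constant factor, (ii) show that nested resolving attains the best of *all* safe refinements, up to exponentially small error, and extend this to games with chance and more players, and (iii) show that in every perfect-recall game, nested resolving implements a high-accuracy EFCE in polynomial time. In (iii), and in (ii) for two players without chance, the memory is polynomial in the size of a single line of public play, which can be exponentially smaller than a subgame.

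## 1 Introduction

In an EFCE, a mediator privately recommends an action at each decision point, and no player gains by disobeying (von Stengel and Forges 2008). Such coordination can raise social welfare considerably, but the correlation plans that describe it are very large. Ling and Fang (2022) addressed this with subgame resolving. Their mediator follows a blueprint until play enters a subgame, then solves a linear program (LP) for that subgame alone. Their main theorem states that suitable bounds on the values of the subgame make the result safe: no recommendation becomes more exploitable.

That theorem has three limits. Safety is also achieved by returning the blueprint, so nothing is guaranteed about the gain. The game must have two players and no chance. Finally, the subgame must fit in memory.

Our contributions are threefold.

1. **One subgame (Theorem 1).** Let $G$ be the welfare gain under the best bounds in hindsight, and let $\kappa$ be the number of bounds per subgame. We choose bounds that retain full safety and gain at least $G^2/(6\kappa)$. No safe resolver that sees one subgame can guarantee more than $16G^2/\kappa$. The original bounds can gain only $2^{-\Omega(\kappa)}$ when $G$ is constant.
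2. **The best safe refinement (Theorem 3).** To compete with all safe refinements, a resolver must read a constant fraction of an $N$-node game. We attain the optimum up to $\varepsilon$. Ignoring factors that depend only on the size of a line of public play and on the precision, the time is $N^{1+\gamma}$ for any fixed $\gamma>0$, and the memory consists of such a factor alone. The result covers chance and any number of players.
3. **Arbitrary games (Theorem 5).** With chance or more players, the factors above are exponential in the number of private histories. If welfare is not optimized, we obtain an $\varepsilon$-EFCE with polynomial dependence on every parameter.

The results are theoretical, and the polynomials in the last two have large degree. Proofs are in the appendix.

## 2 Background and Related Work

Let $\mathcal G$ be a perfect-recall game with $n$ players, $N$ nodes and payoffs $u_i(z)\in[0,1]$. Let $w_i(z)$ be $u_i(z)$ times the product of the chance probabilities on the path to the leaf $z$. A *sequence* is $\varnothing$ or a pair $(I,a)$ of an infoset and an action. We write $\sigma(I)$ for the parent sequence of $I$, $\sigma_i(h)$ for player $i$'s last sequence before node $h$, and $\preceq$ for the order on one player's sequences.

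### Extensive-Form Correlated Equilibria

The mediator draws a pure profile, which *recommends* a sequence if it makes every move of that sequence. Let $\xi[z]$ be the probability that all $\sigma_i(z)$ are recommended.

A *trigger* is a sequence $\tau=(I,a)$ of a player $i$ at an infoset with at least two actions. For $z$ below $I$, let $\xi[\tau,z]$ be the probability that $\tau$ and all $\sigma_j(z)$, $j\ne i$, are recommended. A sequence $\sigma$ *deviates from* $\tau$ if $\sigma\succeq(I,a')$ for some $a'\neq a$. The values of obeying and of deviating are

$$\mu(\tau)=\sum_{z:\,\sigma_i(z)\succeq\tau}w_i(z)\xi[z],$$

$$\beta(\sigma;\tau)=\sum_{z:\,\sigma_i(z)=\sigma}w_i(z)\xi[\tau,z]+\sum_{I':\,\sigma(I')=\sigma}\max_{a'}\beta((I',a');\tau).$$

The *exploitability* of $\tau$ is

$$\delta(\xi;\tau)=\max_{a'\ne a}\beta((I,a');\tau)-\mu(\tau),$$

which is convex in $\xi$. An *$\varepsilon$-EFCE* has $\delta(\xi;\tau)\le\varepsilon$ for all $\tau$. Social welfare is $\mathrm{SW}(\xi)=\sum_{i,z}w_i(z)\xi[z]$.

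**Polytope of correlation plans.** For two players, a pair $(\sigma_1,\sigma_2)$ is *relevant* if one sequence is empty or some path of the game meets both infosets. Von Stengel and Forges (2008) proved the following for games without chance. A nonnegative vector on relevant pairs lists the joint recommendation probabilities of some distribution if and only if $\xi[\varnothing,\varnothing]=1$ and

$$\sum_a\xi[(I,a),\sigma_2]=\xi[\sigma(I),\sigma_2],\qquad \sum_a\xi[\sigma_1,(I,a)]=\xi[\sigma_1,\sigma(I)]\tag{1}$$

whenever the summed pairs are relevant.

### Subgames and Safety

A *subgame* is a set of nodes that is closed under descendants and splits no infoset. Fix disjoint subgames $H_1,\dots,H_J$ and a blueprint $\xi_0$. We call the rest of the game *frozen*. A *refinement* is a plan that agrees with $\xi_0$ on pairs of frozen sequences. Section 4 extends this definition to other games.

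A refinement $\xi$ is *safe* if

$$\delta(\xi;\tau)\le t_\tau:=\max\{0,\delta(\xi_0;\tau)\}\quad\text{for all }\tau,$$

and *fully safe* if also $\mathrm{SW}(\xi)\ge\mathrm{SW}(\xi_0)$. Let $\mathrm{OPT}$ be the largest welfare of a safe refinement. We ignore triggers that equal or extend a frozen sequence of blueprint probability zero, since their exploitability is zero in every refinement.

Ling and Fang (2022, Theorem 1) show that no relevant pair involves two different subgames. Refinements of the separate subgames therefore combine into one refinement, by which a resolver is judged.

### Related Work

For zero-sum games, Burch, Johanson and Bowling (2014) introduced safe resolving, and reduced memory to $O(\sqrt N)$ by solving subgames repeatedly and discarding the solutions. Brown and Sandholm (2017) introduced nested resolving and the sharing of slack between subgames. Li and Huang (2026) bound the harm done by a given update to an uncorrelated multiplayer profile.

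Maximizing welfare over EFCEs is NP-hard in games with chance (von Stengel and Forges 2008). The correlation DAG of Zhang et al. (2022) gives a parameterized algorithm. One EFCE can be found in polynomial time (Huang and von Stengel 2008), and LPs of small treewidth can be solved in nearly linear time (Dong, Lee and Ye 2021). These algorithms store data for the whole instance.

## 3 Resolving a Single Subgame

In this section there are two players and no chance. For a subgame $H$ and sequences $\tau,\sigma$ outside it, let $\mu_H(\tau)$ and $\beta_H(\sigma;\tau)$ be the parts of the sums defining $\mu(\tau)$ and $\beta(\sigma;\tau)$ that come from leaves and infosets in $H$.

The *ports* of subgame $j$ are the nonempty sums $\mu_{H_j}(\tau)$ and $\beta_{H_j}(\sigma;\tau)$, where $\tau,\sigma$ are frozen and $\sigma$ deviates from $\tau$. Let $\kappa\ge1$ bound the number of ports of a subgame. The *harm* at a port is the fall in $\mu_{H_j}$, or the rise in $\beta_{H_j}$, relative to the blueprint. The exploitability of a frozen trigger is a convex, nondecreasing function of the harms.

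**Definition 1 (Sound allowance).** A vector $a\ge0$ indexed by ports is *sound* if harms equal to $a$ give exploitability at most $t_\tau$ for every frozen trigger $\tau$.

Given a sound $a$, the resolver solves one LP. It maximizes welfare in the subgame reached, subject to safety of the triggers inside it and to harm at most $a_e$ at each port $e$. Let $G$ be the largest total welfare gain obtainable in this way, over all sound allowances.

**Equal splitting.** Ling and Fang divide slack equally among the children of each sequence and, for lower bounds, among the actions of each infoset. This can lose an exponential factor.

Let player 1 choose $d$ times between stopping, with payoffs $(0,0)$, and continuing. In the final subgame, after a dummy move of player 1, player 2 selects $(\frac12,0)$ or $(\frac14,1)$. The blueprint continues and selects $(\frac12,0)$. Here $\kappa=d$ and $G=\frac34$. The slack $\frac14$ assigned to the first trigger's lower bound is halved $d-1$ times, so equal splitting gains at most $2^{1-d}G$.

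**Proportionally fair bounds.** We instead use proportional fairness (Kelly, Maulloo and Tan 1998). Let $p_j$ be the blueprint probability of entering $H_j$, and let $j(e)$ be the subgame of port $e$. Let $E$ consist of the ports with $p_{j(e)}>0$ at which some sound allowance is positive. Let $a^\circ$ be a sound allowance maximizing

$$\sum_{e\in E}p_{j(e)}\log a_e .$$

A *one-subgame resolver* may use the game tree, the blueprint and its port values, but not the payoffs inside subgames other than the one reached.

**Theorem 1.**

*(a) A sound allowance with $a\ge a^\circ/2$ on $E$ can be computed in time polynomial in the size of the frozen part and of the blueprint's port values. Resolving with it is fully safe and gains at least $G^2/(6\kappa)$.*

*(b) Let $J\ge2$ be a power of two and $r$ an integer with $r\le J\le 2^r$. For every safe one-subgame resolver, even a randomized one, there is a game with $G=r/(2J)$ and $r\le\kappa\le4r$ on which it gains at most $16G^2/\kappa$.*

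The benchmark $G$ cannot be replaced by $\mathrm{OPT}-\mathrm{SW}(\xi_0)$, because harm in one subgame may be offset by a benefit in another.

**Proposition 2.** *For each power of two $J$, there is a family of games with $J$ subgames and $O(J)$ nodes with the following property. Suppose that a resolver is safe up to an additive $1/(16J)$ and has welfare at least $\mathrm{OPT}-\frac14$ on all of them. Then in the worst case it reads the payoffs of at least $3J/8$ subgames, counting offline work.*

## 4 Optimal Nested Resolving Using LPs

An optimal resolver must therefore read much of the game. We now show that it need not store much of it.

**Definition 2 (Nested decomposition).** A nested decomposition is a rooted tree $\mathcal T$ with a subgame $H_v$ at each vertex. The root carries the whole game, and the children of $v$ carry disjoint subsets of $H_v$. The nodes of $H_v$ that lie in no child form the *layer* of $v$, which must be nonempty. The *width* $m\ge\max\{n,2\}$ bounds the number of nodes and outgoing edges in the layers on any root path.

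The usual example is the tree of public states. Depth and degree are at most $m$, since each child is entered by an edge that leaves a layer on the path. Hence $\log N=O(m\log m)$. The frozen part consists of the layers of an ancestor-closed, possibly empty, set of vertices.

**Local descriptions.** A *local description of size $K\ge m$* attaches to each vertex at most $K$ nonnegative variables, each the probability of an event. It also attaches at most $K$ equations with coefficients in $\{0,\pm1\}$, involving only variables on the path to that vertex. We require:

- **(D1)** The solutions are exactly the vectors induced by distributions over pure profiles.
- **(D2)** Any solution on the path to the parent of $v$ extends to $v$.
- **(D3)** For $z$ in layer $v$, the quantities $\xi[z]$ and $\xi[\tau,z]$ are sums of variables on the path to $v$.

A *refinement* is a solution that agrees with the blueprint at frozen vertices. Appendix C gives the two descriptions that we use. In both, the values on the current path suffice to draw recommendations.

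- For two players without chance, (1) gives $K=O(m^2)$, and refinements are exactly those of Section 2.
- For any game, $K=m^{O(k)}$. Here $k$ bounds, for each $v$, the number of distinct pairs $(i,\sigma_i(h))$ as $h$ ranges over layer $v$ and the entry nodes of its children.

The input is read-only, and memory means working space. The children of $v$, and the layers and blueprint values on its path, can be read in time polynomial in their size. Let $L$ bound $\log(1/\varepsilon)$ and the bit length of each input number.

**Theorem 3 (Optimal safe resolving).** *Let $\gamma,\varepsilon\in(0,1]$. There is a deterministic resolver that computes, along any path of $\mathcal T$, the values of one fixed refinement $\tilde\xi$. It uses memory $(KL)^{O(1/\gamma)}$ and spends time $|H_v|^{1+\gamma}(KL)^{O(1/\gamma)}$ at vertex $v$. It can be run with either guarantee:*

*(a) $\delta(\tilde\xi;\tau)\le t_\tau+\varepsilon$ for all $\tau$, and $\mathrm{SW}(\tilde\xi)\ge\mathrm{OPT}-\varepsilon$.*

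*(b) $\tilde\xi$ is fully safe, with no error. Moreover, $\mathrm{SW}(\tilde\xi)\ge\mathrm{OPT}-\varepsilon$ whenever some refinement has $\delta(\cdot\,;\tau)\le t_\tau-\varepsilon$ for all $\tau$.*

For example, consider Battleship with $c$ tiles, one single-tile ship per player and $T\le c/2$ rounds. The width is $O(c^3T)$. A subgame that starts after the first round, as in Ling and Fang's experiments, has size exponential in $T$. For fixed $\gamma$, our memory is polynomial in $c$, $T$ and $L$.

**Bounds as variables.** Instead of fixing the bounds, we let the LP choose them. A sequence is *visible* at $v$ if it belongs to a layer on the path to $v$. For each visible trigger $\tau$, of player $i$, attach to $v$ the following variables in $[0,1]$:

- $\mathrm{lo}_c(\tau)$, for each child $c$;
- $\mathrm{hi}_c(\sigma;\tau)$, for each child $c$ and each visible $\sigma$ that deviates from $\tau$;
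- $\nu(I;\tau)$, for each infoset $I$ in layer $v$ such that $\sigma(I)$ deviates from $\tau$.

With $z$ and $I$ restricted to layer $v$, put

$$\bar\mu_v(\tau)=\sum_{\sigma_i(z)\succeq\tau}w_i(z)\xi[z]+\sum_c\mathrm{lo}_c(\tau),$$

$$\bar\beta_v(\sigma;\tau)=\sum_{\sigma_i(z)=\sigma}w_i(z)\xi[\tau,z]+\sum_{\sigma(I)=\sigma}\nu(I;\tau)+\sum_c\mathrm{hi}_c(\sigma;\tau).$$

Given tolerances $t'_\tau$, the constraints at $v$ are its local equations, agreement with the blueprint if $v$ is frozen, and the following, wherever the variables exist.

- **(A) Safety.** $\bar\beta_v((I,a');\tau)-\bar\mu_v(\tau)\le t'_\tau$ for $\tau=(I,a)$ in layer $v$ and $a'\ne a$.
- **(B) Lower bounds.** $\bar\mu_v(\tau)\ge\mathrm{lo}_v(\tau)$.
- **(C) Upper bounds.** $\bar\beta_v(\sigma;\tau)\le\mathrm{hi}_v(\sigma;\tau)$, and $\bar\beta_v((I,a);\tau)\le\nu(I;\tau)$ for $I$ in layer $v$.

**Solving the LP without storing it.** Each constraint involves one root path. After moving the constraints into the objective as penalties, we apply the next lemma. In it, $N_v$ counts the vertices in the subtree of $v$.

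**Lemma 4.** *Give each vertex $v$ of a rooted tree variables $x_v$ in $[0,1]$ and a cost $\varphi_v$ that depends on the variables on its root path. Let $p\ge2$ bound the depth, the degree and the number of variables on a path. Suppose that children can be listed in time $\mathrm{poly}(p)$. Suppose also that $\varphi_v$ is a sum of at most $p$ maxima of two affine functions with $p$-bit coefficients, and can be written down in time $N_v\,\mathrm{poly}(p)$ and space $\mathrm{poly}(p)$.*

*Then for $\gamma\in(0,1]$ there is a point $\bar x$, on a dyadic grid with $\mathrm{poly}(p)$ bits, that minimizes $\sum_v\varphi_v$ within $2^{-p}$. Each $\bar x_v$ is computable from the values above $v$ in deterministic time $N_v^{1+\gamma}p^{O(1/\gamma)}$ and space $p^{O(1/\gamma)}$. The computation at the root also gives a lower bound within $2^{-p}$ of the minimum.*

The algorithm is a nested Benders decomposition (Birge 1985). Recursive cutting planes were used to save memory by Blanchard, Zhang and Jaillet (2023). A recursion that descends one vertex at a time would multiply the running time by $\mathrm{poly}(p)$ at every level. We descend until subtrees shrink by a factor $B=p^{O(1/\gamma)}$, and solve each of them only $\mathrm{poly}(p)$ times on average.

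## 5 Nested Resolving in Arbitrary Games

Since welfare maximization is NP-hard, one cannot expect Theorem 3 to be polynomial in $k$. Exploitability alone can be handled in every game.

**Theorem 5.** *Every perfect-recall game of width $m$, with chance and any number of players, has an $\varepsilon$-EFCE whose recommendations a mediator can draw during play in time $\mathrm{poly}(N,m,L)$ and memory $\mathrm{poly}(m,L)$.*

This mediator meets the safety inequalities of every blueprint up to $\varepsilon$. It chooses its own recommendations from the root, so nothing is frozen, and it has no welfare guarantee. Lemma 4 is not available here, as we have no small description of the plans. The proof instead nests the ellipsoid-against-hope method (Papadimitriou and Roughgarden 2008; Huang and von Stengel 2008), applied to local regrets of the kind used by Celli et al. (2020) and Morrill et al. (2021).

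## 6 Conclusion

A safe resolver that sees one subgame can guarantee a gain of order $G^2/\kappa$ and no more. A resolver that reads the whole game can reach the best safe refinement to high accuracy, with memory governed by one line of public play. Two questions remain open: whether the margin in Theorem 3(b) can be removed at the same memory, and whether Theorem 5 holds with almost linear time.

## A Proof of Theorem 1

**(a)** Soundness and monotonicity give safety at frozen triggers, and the LP enforces it at the others. The blueprint is feasible in each LP, so the refinement is fully safe.

Sound allowances form a bounded polytope, described by the recursions for $\mu$ and $\beta$ on the frozen part. First-order optimality of $a^\circ$ gives, for every sound $a'$,

$$\sum_{e\in E}p_{j(e)}\frac{a'_e}{a^\circ_e}\le\sum_{e\in E}p_{j(e)}\le\kappa.\tag{2}$$

Put $q_e=a_e/a^\circ_e$. By the first inequality in (2), the objective gap of a sound $a$ is at least $\sum_e p_{j(e)}(q_e-1-\log q_e)$. Every term is nonnegative, and $q-1-\log q>\frac16$ for $q\le\frac12$. A solution within $\frac16\min_{e\in E}p_{j(e)}$ of the optimum therefore has $a\ge a^\circ/2$ on $E$. The ellipsoid method finds one in polynomial time.

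Let $a^*$ attain $G$, with gain $g_j\in[0,2p_j]$ in subgame $j$. Put

$$\rho_j=1+\sum_{e\in E:\,j(e)=j}a^*_e/a_e .$$

By (2), $\sum_jp_j\rho_j\le1+2\kappa\le3\kappa$.

If $p_j>0$, mix the refinement that gains $g_j$, with weight $1/\rho_j$, with the blueprint. Harms are convex and vanish at the blueprint, and $a^*_e=0$ at the ports of $j$ outside $E$. The mixture is therefore feasible for $a$. So our gain is at least $\sum_jg_j/\rho_j$. By Cauchy–Schwarz,

$$G^2\le\Big(\sum_jg_j/\rho_j\Big)\Big(\sum_jg_j\rho_j\Big)\le6\kappa\sum_jg_j/\rho_j .$$

**(b)** Player 1 secretly chooses *good* or one of $r$ *bad* actions. Player 2 makes $\log_2J$ binary choices, which select a subgame, and there chooses *plain* or *special*. Player 2's payoff is always zero. Player 1's payoffs are as follows.

- After plain, she receives $1/J$ for good and $0$ for bad.
- In a subgame of *kind* $b\in[r]$, special pays $1/J+\frac12$ for good, $1$ for bad action $b$, and $0$ for other bad actions.
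- In an *inert* subgame, special pays the same as plain.

The blueprint plays good, a uniform subgame, and plain. Its port values do not depend on the kinds, and $\kappa=1+r+2\log_2J\le4r$.

Let $x(j,b)$ be the probability that the resolver recommends special in subgame $j$ when its kind is $b$. Safety in the game where all subgames have kind $b$ gives $\frac1J\sum_j\frac12x(j,b)\le\frac1J$. Thus the average of $x(j,b)$ over $j$ is at most $2/J$.

Now place one subgame of each kind at distinct uniformly random positions, and make the rest inert. Recommending special in these $r$ subgames causes harm $1/J$ at one port per bad action, which is sound. Hence $G=r/(2J)$. The resolver's expected gain is at most

$$r\cdot\frac2J\cdot\frac1{2J}=\frac{4G^2}{r}\le\frac{16G^2}{\kappa},$$

so some placement gives no more than this. ∎

## B Proof of Proposition 2

Use the same tree and blueprint with $r=1$. Now plain pays $0$, while special pays $\frac12$ for good and $\frac12+\frac1{2J}$ for bad. In this game, safety up to $1/(16J)$ forces the total probability of special to be at most $\frac18$.

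Change one uniformly random subgame so that special pays $0$ for bad. Recommending special everywhere is now safe, so $\mathrm{OPT}=\frac12$. A resolver that reads at most $s$ subgames notices the change with probability at most $s/J$. Its average welfare is thus at most $\frac1{16}+\frac s{2J}$, which is below $\frac14$ unless $s\ge3J/8$. ∎

## C Local Descriptions

If a node precedes another in the game, its layer is equal to or above the other's layer in $\mathcal T$. We use this fact throughout.

**Two players without chance.** The layers of a relevant pair are comparable. Attach the pair to the deeper one, treating $\varnothing$ as belonging to the root. Attach each equation in (1) to the vertex of its summed pairs. Then $K=O(m^2)$, (D3) is immediate, and (D1) is the theorem of von Stengel and Forges.

For (D2), truncate the game to the layers on the path to the parent of $v$. The variables and equations on that path are exactly (1) for the truncated game, so a solution comes from a distribution over its pure profiles. Extend those profiles arbitrarily.

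The sampling procedure of von Stengel and Forges draws a move at $I$ from entries that pair $I$ with preceding infosets. These entries lie on the current path.

**Arbitrary games.** This construction is a version of the correlation DAG of Zhang et al. (2022). Let $C_v$ consist of layer $v$ and the entry nodes of its children. An infoset, and each of its sequences, is *live* at $v$ if it has a node that strictly precedes a node of $C_v$. All infosets in layer $v$ are live at $v$. Any other infoset live at $v$ is live at its parent.

The *state* of a pure profile at $v$ is the set of live sequences it recommends. The live infosets lie along at most $k$ sequences $\sigma_i(h)$, $h\in C_v$. Along each, the state is determined by the profile's first departing move, if any. So there are at most $(m+1)^k$ states, and they can be enumerated.

Let $u$ be the parent of $v$. Introduce a variable $x_v[s,s']$ for each pair of states at $u$ and $v$ that agree on sequences live at both. Impose

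$$\sum_{s'}x_v[s,s']=\sum_{s''}x_u[s'',s].$$

At the root, use one dummy parent state of probability one. Every state at $u$ has a compatible state at $v$, which gives (D2). The events in (D3) are determined by the state at $v$.

For (D1), every distribution gives a solution. Conversely, given a solution, draw states $s_v$ down $\mathcal T$ as a Markov process. At an infoset $I$ in layer $v$, play $a$ if $(I,a)\in s_v$, and play arbitrarily if there is no such $a$. A sequence live at $v$ is live at every vertex between its own layer and $v$, so all these states agree on it. By induction on its length, it is recommended exactly when it belongs to $s_v$. The process therefore induces the given solution.

## D Proof of Lemma 4

### D.1 Minimizing a sum with few oracle calls

An *$\eta$-oracle* for a convex function $f$ on a unit cube takes a point $y$ and returns an affine $\ell\le f$ with $\ell(y)\ge f(y)-\eta$.

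Dong et al. (2022) showed that a sum of low-dimensional convex functions can be minimized with a nearly linear number of exact subgradient calls. We need a deterministic version that tolerates errors. We follow their idea of querying a term only when its stored information no longer suffices, and use inscribed ellipsoids (Tarasov, Khachiyan and Erlikh 1988).

**Lemma 6.** *Let $F=g+\sum_{j=1}^Jf_j$ on a unit cube. Here $g$ is an explicit sum of maxima of affine functions. Each $f_j$ is convex, depends on at most $b$ coordinates, and has an $\eta$-oracle with $O(b)$-bit coefficients. Assume that $|g|,|f_j|,J,1/\eta\le R:=2^b$, and that $\eta\le1$ is a power of two.*

*Let $\hat f_j$ be the maximum of $-R$ and all answers received for $f_j$, and put $\hat F=g+\sum_j\hat f_j$. With $O(Jb^{11})$ calls and polynomial additional time, a deterministic algorithm finds $\hat x$ such that*

$$F(\hat x)\le\min\hat F+O(Jb^2\eta).$$

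*Proof.* Let

$$P_j=\{(y,s):y\text{ in the cube of }f_j,\ \hat f_j(y)\le s\le R+1\}.$$

This polytope has dimension at most $d=b+1$ and shrinks as answers arrive.

A *configuration* consists of a point $x$, numbers $s_j$, and ellipsoids $E_j=z_j+M_j\mathbb B\subseteq P_j$. Here $\mathbb B$ is the unit ball, $M_j$ is symmetric positive definite, and $z_j$ consists of the coordinates of $x$ used by $f_j$, followed by $s_j$. For $0<\omega\le1/\eta$, its cost is

$$\Psi=\omega\Big(g(x)+\sum_js_j\Big)-\sum_j\log\det M_j .$$

The *reference* configuration has $x$ at the center of the cube, $s_j=R+\frac12$, and $M_j$ equal to a quarter of the identity. It is always strictly feasible.

**Algorithm.** Start with the largest power of two $\omega\le1/(2(J+1)R)$, and double it after each phase, ending with the phase $\omega=1/\eta$. Let $T$ be the least power of two above $CJb^9$, for a large constant $C$.

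To *probe* $j$, take the points $z_j\pm\frac12M_je_i$ and call the oracle at their $y$-parts. Call $j$ *settled* if it has been probed in this phase, its latest probe points all lie in the current $P_j$, and their convex hull contains the current $z_j$.

Each iteration computes a configuration within $1/T$ of minimum cost and probes one unsettled $j$. If none exists, the phase ends.

Each such convex program is solvable in polynomial time by the ellipsoid method (Grötschel, Lovász and Schrijver 1988). Indeed, containment in $P_j$ is a list of second-order cone constraints. Mixing in the reference configuration with weight $2^{-O(b)}$ bounds the eigenvalues of $M_j$ away from zero at negligible cost. Shrinking toward it makes a weak solution exactly feasible.

**Accuracy.** For some $A=\Theta(Jb^2)$, every computed configuration satisfies

$$\omega\min\hat F-A\le\omega\Big(g(x)+\sum_js_j\Big)-A\le\Psi\le\omega\min\hat F+A.\tag{3}$$

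The lower bounds hold because $s_j\ge\hat f_j(x)$ and each $P_j$ has diameter $2^{O(b)}$. For the upper bound, take a minimizer of $\hat F$, with $s_j=\hat f_j(x)$ and $M_j=0$, and mix in the reference configuration with weight $\eta/(4(J+1)R)$.

A probe point $(y,s)$ that remains in $P_j$ has $s\ge f_j(y)-\eta$. By convexity, so does the center of a settled $j$. At the end of a phase, (3) therefore gives

$$F(x)\le\min\hat F+2A/\omega+J\eta\le\min\hat F+3A/\omega .$$

In the last phase, this is the claimed accuracy. It also shows that $\omega(\min F-\min\hat F)\le6A$ at the start of the next phase. The same holds initially by the choice of $\omega$. As $\min\hat F$ only increases and never exceeds $\min F$, (3) places all costs of one phase in an interval of length $8A$.

**A distance between ellipsoids.** Write $\lambda*E$ for $E$ dilated by $\lambda$ about its center. Let $\rho(E,E')$ be the least $\rho\ge0$ with $E\subseteq e^\rho*E'$ and $E'\subseteq e^\rho*E$. For $\lambda\ge1$,

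$$\lambda*E=\tfrac{\lambda+1}2E+\tfrac{\lambda-1}2(-E),$$

so dilation preserves inclusions. Hence $\rho$ satisfies the triangle inequality.

*Claim 1. If $E_j$ is within distance $\alpha=1/(10d)$ of its value at its latest probe in this phase, then $j$ is settled.*

Map the earlier ellipsoid to $\mathbb B$, so that the probe points become $\pm e_i/2$. Put $\lambda=e^\alpha$. Since $\mathbb B\subseteq\lambda*E_j$, all semi-axes of $E_j$ are at least $1/\lambda$. Since $E_j\subseteq\lambda\mathbb B$, its center has norm at most $\lambda-1/\lambda\le1/(2\sqrt d)$, and so lies in the hull of the probe points. Also $P_j\supseteq E_j\supseteq(2/\lambda-\lambda)\mathbb B\supseteq\frac12\mathbb B$, which contains those points.

*Claim 2. Let $r=\min\{1,\rho(E,E')\}$. The convex hull of $E\cup E'$ contains an ellipsoid, centered at the midpoint of their centers, whose log-volume exceeds their mean log-volume by at least $r^2/(768d^2)$.*

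Normalize $E$ to a unit ball. Let $E'$ have semi-axes $\lambda_i$, put $a=\max_i|\log\lambda_i|$, and let $h$ be the distance between the centers. Then $\rho(E,E')\le a+\log(1+h)$.

If $a\ge r/(8d)$, use the ellipsoid with semi-axes $(1+\lambda_i)/2$ inside $(E+E')/2$. The excess is

$$\sum_i\log\cosh\big(\tfrac12\log\lambda_i\big)\ge\log\cosh\frac r{16d}\ge\frac{r^2}{768d^2}.$$

Otherwise, note that both ellipsoids contain balls of radius $e^{-a}$ about their centers. Comparing support functions shows that the hull of these balls contains the ellipsoid with semi-axes $e^{-a}+h/2,e^{-a},\dots,e^{-a}$. Its excess is at least

$$\log(1+h/2)-\tfrac32da\ge\tfrac12(r-a)-\tfrac32da\ge r/4 .$$

**Length of a phase.** Consider iterations $s<t$ of one phase. Both configurations are feasible at iteration $s$. Take their midpoint, with the ellipsoids of Claim 2. Its cost is at least $\Psi^s-1/T$, so

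$$\frac1{768d^2}\sum_j\min\{1,\rho(E_j^s,E_j^t)\}^2\le\frac{\Psi^t-\Psi^s}2+\frac1T.\tag{4}$$

Suppose that iterations $0,\dots,T$ all probe. Sum (4) over the fewer than $2T$ dyadic intervals $[s,t]\subseteq[0,T]$. Costs telescope at each scale, so the right sides total at most $4A(1+\log_2T)+2$.

At least $T-J$ probes repeat an index. By Claim 1, the ellipsoid of $j$ moves by more than $\alpha$ between consecutive probes of $j$. That time interval splits into at most $2\log_2T$ dyadic intervals, and on one of them the ellipsoid moves by more than $\alpha/(2\log_2T)$. Different repeated probes give different pairs of index and interval. Consequently,

$$T-J=O(d^4A\log^3T)=O(Jb^6\log^3T).$$

Since $\log T=O(b+\log C)$, this is false for large $C$. There are $O(b)$ phases, each with at most $T$ probes of at most $2d$ calls. ∎

### D.2 The recursion

Let $f_v(y)$ be the minimum total cost in the subtree of $v$, given the values $y$ above $v$. It is convex, with slope at most $N_vp2^p$ in each coordinate.

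In this subsection, $N\le p^{p+1}$ denotes the size of the tree. Let $\eta_0$ be the largest power of two below $2^{-p}/(2N)$. Choose $b=O(p\log p)$ such that $2^b$ bounds all costs and slopes, as well as $N^2/\eta_0$ and $10p$. Let $q=C'p^2b^{11}$ for a large constant $C'$, and let $B$ be the least power of two above $q^{1/\gamma}$.

The *crown* of $v$ consists of the vertices $u$ in its subtree with $N_u>N_v/B$. It has at most $B$ vertices at each depth, hence at most $Bp$ in all. At most $Bp^2$ subtrees hang from it, each of size at most $N_v/B$.

We implement an $\eta$-oracle for $f_v$, with slopes at most $N_vp2^p$, as follows.

1. Round the query $y$ to a point $y'$ on the grid of step $2^{-4b}$.
2. With $y'$ fixed, apply Lemma 6. Take $g$ to be the cost of the crown and the $f_j$ to be the functions of the hanging subtrees, called recursively with accuracy $\eta/B^2$. If none hang, solve the explicit LP.
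3. Regard the answers as affine functions of all ancestor variables, including $y$. Define $\hat f_v(y)=\min_x[g(y,x)+\sum_j\hat f_j(y,x)]$ for all real $y$. Compute a supporting affine function at $y'$ by LP duality.
4. Round its slopes toward zero on the grid. Lower its constant term by $p2^{-4b}$ and round that down. Return the result.

The function $\hat f_v$ is convex and is at most $f_v$ on the cube. By induction, its slopes are at most $N_vp2^p$. The error in step 2 is $O(Bp^2b^2\eta/B^2)\le\eta/2$, so $\hat f_v(y')\ge f_v(y')-\eta/2$. Step 4 preserves the lower bound on the cube, and all roundings together lose less than $\eta/2$. So the answer is valid.

A call at recursion depth $i$ has $B^i\le N$. If the first call has accuracy $\eta_0$, every call has accuracy at least $\eta_0/N^2\ge2^{-b}$. Thus the same $b$ serves at all depths.

**Resources.** Each call makes at most $Bq$ recursive calls. Its own work, including finding the crown by depth-first search, takes time $N_v\,\mathrm{poly}(B)$ and space $\mathrm{poly}(B)$. The total time is at most

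$$\sum_{i\le\log_BN_v}(Bq)^i\,\frac{N_v}{B^i}\,\mathrm{poly}(B)\le N_v^{1+\gamma}\,\mathrm{poly}(B).$$

The recursion has depth at most $p$, so the total space is $\mathrm{poly}(B)=p^{O(1/\gamma)}$.

**The point $\bar x$.** Given $\bar x$ above $v$, run the oracle at $v$ with accuracy $\eta_0$. Let $\bar x_v$ be the part at $v$ of the point found in step 2, rounded to the grid. Then

$$\varphi_v(\bar x)+\sum_{c\text{ child of }v}f_c(\bar x)\le f_v(\bar x)+2\eta_0 .$$

Summing over $v$ bounds the total error by $2N\eta_0\le2^{-p}$. The oracle's answer at the root is the required lower bound. ∎

## E Proof of Theorem 3

We first give a procedure for general tolerances $t'$ and an accuracy $\vartheta$ with $\log(1/\vartheta)\le\mathrm{poly}(K,L)$. It has two possible outcomes.

- It reports, correctly, that no refinement meets $t'$.
- It gives a refinement $\tilde\xi$ and a number $W$ with $\delta(\tilde\xi;\tau)\le t'_\tau+\vartheta$ and $\mathrm{SW}(\tilde\xi)\ge W-\vartheta$. Every refinement that meets $t'$ has welfare at most $W$.

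**The LP loses nothing.** Given a refinement that meets $t'$, set

$$\mathrm{lo}_c(\tau)=\mu_{H_c}(\tau),\qquad\mathrm{hi}_c(\sigma;\tau)=\beta_{H_c}(\sigma;\tau),\qquad\nu(I;\tau)=\max_a\beta((I,a);\tau).$$

Each is part of an expected payoff, so lies in $[0,1]$. These values satisfy (A)–(C).

**Violations only add.** For any point $x$ of the cube, let $V(x)$ be the sum of all constraint violations. Extend $\delta$ and $\mathrm{SW}$ to $x$ by their formulas, using (D3). We claim that

$$\delta(x;\tau)\le t'_\tau+V(x).\tag{5}$$

Fix $\tau=(I,a)$ and a pure continuation that starts with $a'\ne a$. Add up the following constraints:

- (A) for $a'$;
- all constraints (B) for $\tau$;
- the $\mathrm{hi}$ constraints for the sequences that the continuation plays;
- the $\nu$ constraints for the actions it chooses at the later infosets it reaches.

Every bound variable that occurs does so once on each side, and cancels. What remains says that the gain of the continuation is at most $t'_\tau$. No constraint is used twice, which proves (5).

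**Solving.** Apply Lemma 4 to $-\mathrm{SW}(x)+\Lambda V(x)$, with $\Lambda=2^{\mathrm{poly}(K,L)}$ and $p=\mathrm{poly}(K,L)$. Let $-W$ be the lower bound returned. Any refinement that meets $t'$ has welfare at most $W$, so if $W<0$ we report infeasibility. Otherwise the objective at $\bar x$ is at most $-W+2^{1-p}\le1$. As $\mathrm{SW}\le nNK$ on the cube,

$$V(\bar x)\le(nNK+1)/\Lambda,\qquad\mathrm{SW}(\bar x)\ge W-2^{1-p}.$$

**Making the plan exact.** Define $\tilde\xi$ from the root down, storing it alongside $\bar x$. At frozen vertices use the blueprint. At any other vertex $v$, use an extension nearest in the maximum norm to the plan variables of $\bar x_v$. One exists by (D2), and we take a basic optimal solution of the corresponding LP. By (D1), $\tilde\xi$ is a refinement.

We use the following bound of Cook et al. (1986). Let an integer matrix $M$ have $K$ columns and subdeterminants at most $\Delta$ in absolute value. If $Mx\le c$ and $Mx\le c'$ are both feasible, then every solution of the first is within $K\Delta\|c-c'\|_\infty$, in the maximum norm, of a solution of the second.

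Here $\Delta\le K!$. An error $\epsilon$ above $v$ thus gives error at most $K\cdot K!\,(V(\bar x)+mK\epsilon)$ at $v$. The error at frozen vertices is at most $V(\bar x)$. Over at most $m$ levels, it stays below $2^{\mathrm{poly}(K)}V(\bar x)$. By Cramer's rule, the common denominator grows by only $\mathrm{poly}(K,L)$ bits per level.

Both $\delta$ and $\mathrm{SW}$ are $2nNK$-Lipschitz in the maximum norm. By (5), sufficiently large $\Lambda$ and $p$ give the required accuracy.

**Computing the tolerances.** For $\tau$ in layer $v$, evaluate $\bar\mu$ and $\bar\beta$ on the blueprint by a depth-first traversal of the subtree of $v$, rounding to $\mathrm{poly}(K,L)$ bits. This gives a fixed number $\tilde t_\tau\in[t_\tau,t_\tau+\vartheta]$ within the resources that Lemma 4 allows for writing down $\varphi_v$.

**Part (a).** Take $\vartheta=\varepsilon/2$ and $t'=\tilde t$. Every safe refinement, including the blueprint, meets $t'$. So the procedure succeeds, with $W\ge\mathrm{OPT}$.

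**Part (b).** Take $\vartheta=\varepsilon^2/(20n)$. First run the root computation with $t'=\tilde t-\varepsilon$. If it reports infeasibility, then no refinement has margin $\varepsilon$, and we use the blueprint.

Otherwise some refinement has $\delta\le t-\varepsilon/2$. Mix it, with weight $4\vartheta/\varepsilon$, into an optimal safe refinement. The mixture has $\delta\le t-2\vartheta$ and welfare at least $\mathrm{OPT}-\varepsilon/5$. A second run with $t'=\tilde t-2\vartheta$ therefore gives $W\ge\mathrm{OPT}-\varepsilon/5$, and a refinement with $\delta\le\tilde t-\vartheta\le t$. This refinement is exactly safe.

Finally, compute $W_0\in[\mathrm{SW}(\xi_0),\mathrm{SW}(\xi_0)+\vartheta]$ by one traversal. If $W-\vartheta\ge W_0$, use the new refinement, which is fully safe. Otherwise use the blueprint, whose welfare then exceeds $W-2\vartheta$. In both cases, welfare is at least $\mathrm{OPT}-\varepsilon$. ∎

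## F Proof of Theorem 5

**Local regrets.** For a behavioral profile $\pi$, let $\pi[\tau]$ be the probability that it recommends $\tau$. Let $U_i(h)$ be player $i$'s expected payoff from node $h$, and let $r_{-i}(h)$ be the reach probability of $h$ due to chance and the other players. At an infoset $I$ of player $i$, put $Q(I,a)=\sum_{h\in I}r_{-i}(h)U_i(ha)$ and

$$\mathrm{reg}(\tau,I,a,a')=\pi[\tau]\,\pi(a\mid I)\,\big(Q(I,a')-Q(I,a)\big).$$

Here $\tau$ is $\varnothing$ or a sequence at an infoset of $i$ that strictly precedes $I$.

Telescoping along a pure continuation $y$ shows that its gain after the trigger $\tau=(I,a)$ is

$$\mathrm{reg}(\sigma(I),I,a,y(I))+\sum_{I'}\sum_{a'}\mathrm{reg}(\tau,I',a',y(I')),$$

where $I'$ ranges over the later infosets of $i$ that $y$ reaches. There are at most $N$ terms. It suffices to construct a random profile all of whose expected local regrets are at most $5\vartheta$, where $\vartheta=\varepsilon/(5N)$.

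**The recursion.** Use the crowns of Appendix D.2, now with $B=mL$. All strategies lie on a dyadic grid of step $\zeta=\vartheta/\mathrm{poly}(m)$.

A call at $v$ receives strategies for the layers above $v$. It deterministically computes a distribution over strategies $x$ for the crown. The random profile on $H_v$ is defined by drawing $x$ and then recursing independently in each hanging subgame. The call also returns the expected values $U_i(h)$ at the entry nodes of $H_v$, rounded to the grid.

These values are convex combinations of payoffs and of values returned by recursive calls. Their errors therefore add along the recursion and are at most $m\zeta$.

Let $\mathbf r(x)\in[-m,m]^D$, with $D=\mathrm{poly}(B)$, list the expected regrets at crown infosets given $x$. It is determined by the strategies above $v$, by $x$, and by the expected entry values of the hanging subgames. One call for each of those subgames gives a grid vector $\tilde{\mathbf r}(x)$ within $\vartheta$ of $\mathbf r(x)$ in every coordinate.

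**Answering a weight vector.** Given $\lambda$ in the simplex of $\mathbb R^D$, construct $x(\lambda)$ by visiting each player's crown infosets in order. At $I$, the rates

$$q(a\to a')=\sum_\tau\lambda(\tau,I,a,a')\,\pi[\tau]$$

are already determined. The terms of $\lambda\cdot\mathbf r$ at $I$ sum to

$$\sum_{a,a'}\pi(a\mid I)\,q(a\to a')\,\mathbb E\big[Q(I,a')-Q(I,a)\big].$$

This vanishes, whatever the values $Q$, if $\pi(\cdot\mid I)$ is stationary for the rates $q$. Take a stationary distribution and round it to the grid before continuing. Rounding contributes at most $\mathrm{poly}(m)\zeta$ times the mass of $\lambda$ at $I$. Hence $\lambda\cdot\tilde{\mathbf r}(x(\lambda))\le2\vartheta$.

**Finding the mixture.** Run the ellipsoid method in the affine hull of the simplex, seeking a point $\lambda$ of the simplex with $\lambda\cdot\tilde{\mathbf r}(x)\ge3\vartheta$ for all $x$. Each candidate in the simplex is cut off by $x(\lambda)$. After $\mathrm{poly}(B)$ steps, the points that satisfy all generated inequalities occupy less than a fraction $(\vartheta/4m)^D$ of the simplex.

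No $\lambda$ can then have $\lambda\cdot\tilde{\mathbf r}(x)\ge4\vartheta$ for every generated $x$. Otherwise, the simplex shrunk toward $\lambda$ by the factor $\vartheta/4m$ would satisfy all the inequalities.

By the minimax theorem, some mixture of the generated strategies has $\mathbb E\,\tilde{\mathbf r}\le4\vartheta$ in every coordinate. We find it by LP. It has $\mathbb E\,\mathbf r\le5\vartheta$. By induction, regrets inside hanging subgames satisfy the same bound conditionally on each $x$, and hence on average.

**Resources and play.** Each call uses $\mathrm{poly}(B)$ memory and makes $B^{O(1)}$ calls on subtrees that are smaller by a factor $B$. The recursion depth is at most $\log_BN$. The total time is therefore $\mathrm{poly}(N,B)$, and the total memory is $\mathrm{poly}(B)$.

During play, the mediator draws $x$ for the current crown and recommends actions independently according to $x$. When play enters a hanging subgame, it recomputes that subgame's mixture and repeats. Since the computation is deterministic, this is the mixture used in the analysis. ∎
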